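\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts}
\DeclareMathOperator{\fl}{fl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{algorithm}{Algorithm}[section]

\begin{document}

\title{\bf How Often Iterative Refinement Fails after Gaussian Elimination with a Random Multiplier and No Pivoting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the evidence of their tests, Pan, Qian and Yan suggested that a Gaussian multiplier and one step of iterative refinement make Gaussian elimination with no pivoting backward stable. We determine how far this is true for unblocked elimination in binary floating point arithmetic of precision $u$, without overflow or underflow. Fix a bound on the condition number and a sufficiently large dimension $n$. For every input, the probability that $j\ge1$ refinement steps leave a normwise backward error above $n^Cu$ has exact order $u^{j/(j+1)}\log(1/u)$ as $u\to0$, where $C$ is a suitable constant. For one step this is $\sqrt u\log(1/u)$. If $u\le n^{-C}$, then refinement never converges with probability at least $cn^2u\log(1/u)$. These lower bounds concern the errors actually committed, for instance under rounding to nearest. On inputs with condition number polynomial in $n$, no well-conditioned real pre-multiplier drawn independently of the input improves the power of $u$. Under stochastic rounding we also find the tail of the convergence factor, in the range $[n^Cu,n^{-C}]$, up to a factor $O(\log^2n)$.
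\end{abstract}

\section{Introduction}

\subsection{Overview}

We write GENP for Gaussian elimination with no pivoting. Pan, Qian and Yan \cite{PQY} showed that GENP is likely to be numerically safe for the product $AH$ of a well-conditioned matrix $A$ and a Gaussian matrix $H$. In their tests the method was less accurate than partial pivoting until they added one step of iterative refinement. They took this as an indication of backward stability, analogous to Skeel's theorem \cite[Sections 8.1 and 9]{PQY}. We prove that

\begin{itemize}
\item this indication is correct in the normwise sense, with probability close to 1, if the precision is high enough;
\item in every sufficiently large fixed dimension, the exceptions have probability of order $\sqrt u\log(1/u)$ for every well-conditioned input, including $A=I$;
\item further steps improve the power of $u$ at a rate that we determine exactly.
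\end{itemize}

\subsection{The failure probability}

Let $\eta_s$ be the normwise backward error after the initial solve and $s-1$ refinement steps. The constants $c$, $C$ and $n_0$ depend only on a bound for the condition number of $A$. For $n\ge n_0$, $s\ge1$ and $n^Cu\le\tau\le n^{-C}$, Corollary \ref{comain} gives
\begin{equation}\label{eqmain}
c\,n^{2-1/(2s)}\,\frac{u}{\tau^{1/s}}\log\frac{\tau^{1/s}}u
\ \le\ \Pr\{\eta_s>\tau\}\ \le\
n^C\,\frac{u}{\tau^{1/s}}\log\frac{\tau^{1/s}}u .
\end{equation}

The lower bound is our main result. Large element growth does not suffice to prove it, since growth only permits large errors. We must show that the errors occur, that they do not cancel, and that refinement does not remove them faster than expected.

The mechanism is as follows. A small pivot produces a huge Schur complement, and the next elimination step cancels it. The results of that cancellation lie on a coarse binary lattice, whereas their exact values have a smooth distribution. This forces errors of known size in many columns. If the multiplier is also nearly singular, then a single linear combination of these errors governs the whole refinement process. We bound that combination from below by the Littlewood--Offord inequality. The logarithm in (\ref{eqmain}) counts the ways to divide the required smallness between the pivot and the multiplier.

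Our constants are not explicit, so we make no numerical prediction. Still, the tests in \cite[Tables D.2 and D.3]{PQY} show an effect of this kind. For $n=512$ and $n=1024$, one step took the worst of 1000 residuals from $1.4\cdot10^{-5}$ and $2.2\cdot10^{-4}$ to $1.9\cdot10^{-10}$ and $7.3\cdot10^{-9}$. Thus it roughly squared them, and both results exceed the worst residuals of partial pivoting.

\subsection{Other multipliers and the role of the dimension}

Theorem \ref{thany} extends the lower bound, without the logarithm and up to powers of $n$, to every distribution of well-conditioned real pre-multipliers. There the hard input depends on the distribution and has condition number at most $n^C$.

Theorem \ref{thsr} concerns the spectral radius of the iteration matrix under stochastic rounding. For $n\ge n_0$ and $n^Cu\le\rho\le n^{-C}$, the radius is at least $\rho$ with probability $n^2(u/\rho)\log(\rho/u)$, up to a factor $O(\log^2n)$. For rounding to nearest we prove the same lower bound, but our upper bound has a larger power of $n$.

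\subsection{Related works}

Sufficient conditions for refinement to yield backward stability go back to Jankowski and Wo\'zniakowski \cite{JW} and Skeel \cite{S80}; see \cite[Chapter 12]{H02}. Skeel's theorem is componentwise, while we study normwise errors. Pan and Zhao \cite{PZ} corrected and extended the estimates of \cite{PQY} for leading blocks.

Growth in GENP with random data or random multipliers is studied in \cite{YC}, \cite{SST} and \cite{DGR}. The closest work is by Urschel \cite{U26}, who found the limit law of the growth factor of a Gaussian matrix. It has scale $n^{3/2}$ and a tail of order $1/x$. Our upper bounds combine the classical analysis of refinement with the reduction to a Haar matrix used in \cite{U26}. The martingale treatment of stochastic rounding follows \cite{CHM}. These works estimate growth or bound errors from above. We know of no earlier lower bound on the actual errors of refinement after randomized GENP.

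\subsection{Organization of the paper}

Section \ref{sdef} specifies the arithmetic and the algorithm. Section \ref{sdet} contains deterministic estimates. Sections \ref{sup} and \ref{slow} prove the two sides of (\ref{eqmain}). Sections \ref{sany} and \ref{ssr} treat other multipliers and stochastic rounding, and Section \ref{scon} lists what remains open. The Appendix collects standard probabilistic facts.

\section{Some definitions}\label{sdef}

All matrices are real. We write $\|M\|$, $\|M\|_F$ and $\|M\|_{\max}$ for the spectral, Frobenius and largest-entry norms, $|M|$ for the matrix of absolute values, $M^+$ for the pseudo-inverse, and $\kappa(M)$ for the condition number. $M_{k,l}$ is the leading $k\times l$ block, $M^{(k)}=M_{k,k}$, and $M(i,l)$ is an entry. A Gaussian matrix or vector has independent $N(0,1)$ entries.

Fix $\kappa\ge1$ and let $n\ge2$. The positive constants $c,C,n_0$ and those in $O(\cdot)$ depend only on $\kappa$. The letter $P$ stands for a power $n^C$. The values of $c$, $C$ and $P$ may change from line to line. We always assume $u\le n^{-C}$ for a large $C$.

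A {\em float} is a binary number with a significand of a fixed length and an unrestricted exponent, and $u$ is the gap between 1 and the next float. Every operation returns its exact result if that is a float, and one of the two neighboring floats otherwise. The choice follows either a fixed rule that commutes with scaling by 2, such as rounding to nearest, or {\em stochastic rounding}. In the latter case each operation uses its own independent coin to make its error have mean zero. In all cases relative errors are at most $u$, and we have the following simple fact.

\begin{fact}\label{falat}
Let $\lambda$ be a power of 2. Every float of modulus at least $\lambda/u$ lies in $\lambda\mathbb Z$. The computed difference of two floats in $\lambda\mathbb Z$ lies in $\lambda\mathbb Z$.
\end{fact}

\begin{algorithm}\label{alg} {\bf Randomized GENP with refinement.}
\begin{description}
\item[{\sc Input:}] An $n\times n$ matrix $A$ with $\kappa(A)\le\kappa$ and a vector $b\ne0$, both of floats.
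\item[{\sc Initialization:}] Round a Gaussian matrix $G_0$ to $H$. Set $x_0=0$.
\item[{\sc Computations:}] $~$
\begin{enumerate}
\item Compute $\widehat S_0=\fl(AH)$ by inner products.
\item For $h=1,\dots,n$, take row $h$ of $\widehat S_{h-1}$ as row $h$ of $U$, set $L(h,h)=1$, and for $i,l>h$ compute
\begin{align*}
L(i,h)&=\fl\big(\widehat S_{h-1}(i,h)/U(h,h)\big),\\
\widehat S_h(i,l)&=\fl\big(\widehat S_{h-1}(i,l)-\fl(L(i,h)U(h,l))\big).
\end{align*}
\item For $s=0,1,\dots$, compute $\widehat r_s=\fl(b-Ax_s)$, solve $LUd_s=\widehat r_s$ by substitution, and set $x_{s+1}=\fl(x_s+\fl(Hd_s))$.
\end{enumerate}
\end{description}
\end{algorithm}

Write $r_s=b-Ax_s$ and $\eta_s=\|r_s\|/(\|A\|\|x_s\|+\|b\|)$. If a pivot vanishes, set $\eta_s=1$ for all $s$.

After scaling by powers of 2 we have $\|A\|,\|b\|\in[1/2,1]$. Write $A=KQ_A$ with $K$ lower triangular and $Q_A$ orthogonal, and put
$$G=Q_AG_0,\qquad B=AG_0=KG,\qquad \beta=\|G\|_F.$$
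The matrix $G$ is Gaussian. The singular values of $K$ and of its square leading and trailing blocks lie in $[c,1]$.

\section{GENP and refinement with rounding errors (deterministic estimates)}\label{sdet}

\subsection{Basic relations}

We pad all Schur complements with zeros to size $n\times n$. Let $S_h$ be the exact Schur complement of $B^{(h)}$ in $B$. Put $\Pi_h=Le_he_h^TU$ and define $E_h$ by
\begin{equation}\label{eqE}
B+E_h=\Pi_1+\dots+\Pi_h+\widehat S_h .
\end{equation}
Then $\|E_0\|\le Pu\beta$, and $LU=B+E$ for $E=E_{n-1}$. Let $\widetilde S_0=\widehat S_0$, and let $\widetilde S_h$ result from one exact elimination step applied to $\widehat S_{h-1}$. By (\ref{eqE}), $\widetilde S_h$ is the exact Schur complement of the leading $h\times h$ block of $B+E_{h-1}$. Counting the three roundings in step $h$ gives
\begin{equation}\label{eqloc}
|\widehat S_h-\widetilde S_h|,\ \ |\Pi_h-\widehat S_{h-1}+\widetilde S_h|,\ \ |E_h-E_{h-1}|\ \le\ 5u\,(|\widehat S_{h-1}|+|\widetilde S_h|).
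\end{equation}
The first $h$ rows of $E_h-E_{h-1}$ vanish.

The standard bounds for substitution and inner products \cite[Theorem 8.5 and Section 3.5]{H02} give
\begin{equation}\label{eqsolve}
(L+\delta L)z=\widehat r_s,\quad (U+\delta U)d_s=z,\quad |\delta L|\le2nu|L|,\quad|\delta U|\le2nu|U|
\end{equation}
and, with $\phi=Cn^{3/2}u$,
\begin{equation}\label{eqres}
\begin{aligned}
\|\widehat r_s-r_s\|&\le\phi(1+\|r_s\|),\\
\|r_{s+1}-r_s+Bd_s\|&\le\phi(1+\|r_s\|)+Pu\beta\|d_s\|.
\end{aligned}
\end{equation}
In particular $(B+E')d_s=\widehat r_s$, where $|E'-E|\le5nu|L||U|$.

\subsection{A condition for fast convergence}

Assume that all leading blocks of $B$ are nonsingular, and put
$$m_k=\max_{h\le k}\|B_{k,h}(B^{(h)})^{-1}\|,\qquad \Lambda=\max_{k\le n}\ \beta\,\|(B^{(k)})^{-1}\|\,m_k\ \ge1.$$

\begin{theorem}\label{thfast}
For a large enough $C$, suppose that $\nu=n^Cu\Lambda\le1/2$. Then no pivot vanishes, $\|\widetilde S_h-S_h\|\le8\nu\beta m_n$ for all $h$, and $\|r_{s+1}\|\le\nu\|r_s\|+3\phi$ for all $s$.
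\end{theorem}

\begin{proof}
We show that $\|\widetilde S_h^{(k)}\|\le6\beta m_k$ for $h<k$, by induction on $k$ and, for each $k$, on $h$. The case $h=0$ is clear. By (\ref{eqloc}), the preceding cases imply
$$\|E_{h-1}^{(j)}\|\le Pu\beta m_j\qquad\text{for } j=h \text{ and } j=k.$$
Hence $N_j=E_{h-1}^{(j)}(B^{(j)})^{-1}$ has norm at most $\nu$. In particular the $h$th pivot is nonzero, and this argument also covers $h=k$.

Write $\widetilde B=(B+E_{h-1})^{(k)}$, $X=B_{k,h}(B^{(h)})^{-1}$ and
$$\widetilde X=\widetilde B_{k,h}(\widetilde B^{(h)})^{-1}=(I+N_k)X(I+N_h)^{-1}.$$
Then $\|\widetilde X-X\|\le4\nu m_k$ and $\|\widetilde B-B^{(k)}\|\le\nu\beta$. Since $\widetilde S_h^{(k)}=\widetilde B-\widetilde X\widetilde B_{h,k}$, we obtain $\|\widetilde S_h^{(k)}-S_h^{(k)}\|\le8\nu\beta m_k$. Together with $\|S_h^{(k)}\|\le2\beta m_k$, this closes the induction.

Now (\ref{eqloc}) gives $\|E'\|\le Pu\beta m_n$, and so $\|d_s\|\le2\|B^{-1}\|\|\widehat r_s\|$. Substitute this bound and $\widehat r_s-Bd_s=E'd_s$ into (\ref{eqres}).
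\end{proof}

\subsection{A condition for slow convergence}

Next we allow one bad leading block, of order $k$ with $2\le k\le n-3$. Assume that
\begin{equation}\label{eqH}
\beta\le P,\qquad \|(B^{(k)})^{-1}\|\le P/t,\qquad \|(B^{(h)})^{-1}\|\le P\quad(h<n,\ h\ne k).
\end{equation}
Assume also that $t\le t_0$ and $u/t\le t_0$. Here $t_0$ is a negative power of $n$ whose exponent is sufficiently large compared with those of all the powers $P$ below. Put
$$\Delta=E_{k+1}-E_{k-1}.$$

\begin{lemma}\label{leone}
The first $n-1$ pivots are nonzero. The norms of $\widetilde S_h$, $\widehat S_h$ and $Le_h$ are at most $P$ for $h\ne k$, and at most $P/t$ for $h=k$. Furthermore
$$E_{k-1}=O(Pu),\quad \widehat S_{k-1}=S_{k-1}+O(Pu),\quad \Delta=O(Pu/t),\quad E=\Delta+O(Pu).$$
\end{lemma}

\begin{proof}
Inductively, $E_{h-1}=O(Pu)$ for $h\le k$, and $E_{h-1}=O(Pu/t)$ for $h>k$. In both cases adding $E_{h-1}$ to $B$ at most doubles the bound (\ref{eqH}) for the block of order $h<n$. This bounds $\widetilde S_h$, with a power $P$ that does not depend on $h$. It also bounds $Le_h$, which is the rounded last column of $(B+E_{h-1})_{n,h}((B+E_{h-1})^{(h)})^{-1}$.

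By (\ref{eqloc}) the same bound holds for $\widehat S_h$. The increment $E_h-E_{h-1}$ is therefore $O(Pu/t)$ for $h=k,k+1$ and $O(Pu)$ otherwise. Finally, $\widehat S_{k-1}$ is a Schur complement in $B+E_{k-1}$ whose pivot block has inverse $O(P)$.
\end{proof}

If $G$ is also nearly singular, then one scalar controls refinement.

\begin{theorem}\label{thslow}
Keep these assumptions. Let $w$ be a unit vector orthogonal to the first $n-1$ columns of $G$. Let $Gv=\xi w$, where $v_n=1$, $\|v\|\le P$ and $|\xi|\le t_0$. Put $\omega=w^TK^{-1}Ev$, and suppose that for some $\rho\in(0,1]$,
\begin{equation}\label{eqslow}
\omega\xi<0,\qquad u/t\le\rho|\xi|\le|\omega|/4,\qquad |w^TK^{-1}r_0|\ge1/P.
\end{equation}
Let $\|r_0\|\le1$, and let (\ref{eqsolve}) and (\ref{eqres}) hold with any $\phi\ge0$. Then either the last pivot vanishes or
$$\|r_s\|\ge c\rho^s|w^TK^{-1}r_0|\qquad\text{whenever }\rho^s\ge n^C\phi .$$
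\end{theorem}

\begin{proof}
Write $\varepsilon=Pt_0$, so that $Pu/t\le\varepsilon\rho$. The last row of $L^{-1}$ annihilates the first $n-1$ columns of $B+E$, and $w^TK^{-1}$ annihilates those of $B$. By (\ref{eqH}), a multiple $\widehat w^T$ of that row equals $w^TK^{-1}+O(Pu/t)$. Therefore
$$\widehat\xi:=\widehat w^TBv=\xi(1+O(\varepsilon)),\qquad \widehat\omega:=\widehat w^TEv=\omega(1+O(\varepsilon)).$$
The row $\widehat w^TLU$ is a multiple of $e_n^T$. Applying it to $v$ shows that it equals $(\widehat\xi+\widehat\omega)e_n^T$. Since $|\omega|\le Pu/t$, conditions (\ref{eqslow}) give $1/P\le|\widehat\xi/\widehat\omega|\le1/(2\rho)$. The two numbers have opposite signs, and so
$$q:=|\widehat\xi+\widehat\omega|/|\widehat\omega|\le(1-1/P)/\rho .$$

Consider one solve (\ref{eqsolve}). Row $h$ of $(L+\delta L)^{-1}$ annihilates the first $h-1$ columns of $B+E'$ and has diagonal entry $1+O(nu)$. We have $E'=O(Pu/t)$ and $E'^{(k)}=O(Pu)$. Hence that row has norm at most $P$ for $h\ne k+1$, and at most $P/t$ for $h=k+1$. The only large column of $L$ is column $k$. Consequently
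$$\|\delta L\,z\|\le (Pu/t)\|\widehat r_s\|.$$

Let $d$ be the last coordinate of $d_s$. The vector $d_s-dv$ has last coordinate zero, and $(B+E')(d_s-dv)=\widehat r_s-d(B+E')v$. Thus
$$\|d_s-dv\|\le P\|\widehat r_s\|+\varepsilon|d|.$$
We also have the identities
$$\widehat r_s=LUd_s+L\,\delta U d_s+\delta L\,z,\qquad \widehat r_s-Bd_s=Ed_s+L\,\delta Ud_s+\delta L\,z,$$
and the bound $|\widehat w^TL\,\delta Ud_s|\le2nu|\widehat\xi+\widehat\omega||d|$.

Put $\alpha_s=|\widehat w^Tr_s|$ and $D=|\widehat\omega d|$. Note that $|d|\le tD/u$ and $u/\rho\le t_0^2$. The preceding estimates and (\ref{eqres}) now give
\begin{equation}\label{eqcone}
\alpha_s\le(q+\varepsilon)D+\psi,\qquad \alpha_{s+1}\ge(1-\varepsilon)D-\psi,\qquad \|r_{s+1}\|\le PD+\psi,
\end{equation}
where $\psi=\varepsilon\rho\|r_s\|+P\phi(1+\|r_s\|)$.

Fix $P\ge10$ for which all these bounds hold and $\alpha_0\ge1/P$. Take $t_0$ so small that $\varepsilon\le P^{-4}$. We claim that
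$$\alpha_s\ge\rho^s\alpha_0\quad\text{and}\quad\|r_s\|\le3P\alpha_s\qquad\text{as long as }\rho^s\ge P^6\phi.$$
This holds for $s=0$. Suppose that it holds for $s$ and that $\rho^{s+1}\ge P^6\phi$. Then $\psi\le P^{-2}\rho\alpha_s$. The first bound in (\ref{eqcone}) gives $D\ge(1+\frac1{2P})\rho\alpha_s$. The second gives $\alpha_{s+1}\ge(1-2P^{-2})D\ge\rho\alpha_s$. The third gives $\|r_{s+1}\|\le3P\alpha_{s+1}$. This proves the claim, and the theorem follows because $\|\widehat w\|\le C$.
\end{proof}

\section{Benefits of refinement with a Gaussian multiplier}\label{sup}

We say that a nonnegative random variable {\em has tail} $a$ if it exceeds each $x>0$ with probability at most $a/x$.

\begin{lemma}\label{letail}
Each $m_k$ has tail $P$, and $\Pr\{\Lambda>x\}\le P(1+\log x)/x$ for $x\ge1$.
\end{lemma}

\begin{proof}
At the cost of constant factors we replace $B$ by $G$. By Fact \ref{fagauss}(i), $\|(G^{(k)})^{-1}\|$ has tail $P$. The variable $\beta\|(G^{(k)})^{-1}\|$ depends only on $G/\beta$ and so is independent of $\beta$. Intersecting with the event $\beta\le2n$ shows that it has tail $P$ too. Hence so does $m_k\le\max_h\beta\|(G^{(h)})^{-1}\|$.

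The number $m_k$ depends only on the orthogonal factor in the QR factorization of $G^{(k)}$. Multiplying the first $k$ rows of $G$ by an independent Haar matrix randomizes this factor, while it preserves $\beta\|(G^{(k)})^{-1}\|$ and the law of $G$. So these two variables are independent. Apply Fact \ref{fatail}(ii) and sum over $k$.
\end{proof}

\begin{theorem}\label{thup}
Let $n^Cu\le\rho\le1/2$. With probability at least $1-n^C(u/\rho)\log(\rho/u)$, Algorithm \ref{alg} satisfies $\eta_s\le\rho^s+Cn^{3/2}u$ for all $s$.
\end{theorem}

\begin{proof}
By Lemma \ref{letail}, Theorem \ref{thfast} applies with $\nu\le\rho$ on an event of that probability. Iterate its last bound and use $\eta_s\le\|r_s\|/\|b\|$.
\end{proof}

\section{Limits of refinement with a Gaussian multiplier}\label{slow}

We prove Theorem \ref{thlow} by showing that the hypotheses of Theorem \ref{thslow} hold sufficiently often. Throughout this section $n\ge n_0$.

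\subsection{A way to sample the multiplier}

Fix an integer $k\in[n/8,n/4]$ such that $|(K^{-1}b)_k|\le\|K^{-1}b\|/2$. The latter condition excludes at most three values. Put
$$T=\{k+2,\dots,n\},\qquad J=\{k+2,\dots,n-1\}.$$
Take a Gaussian $n\times n$ matrix, two $N(0,1)$ variables $\zeta,\xi$, Gaussian vectors $\theta_l$ supported on $T$, and uniform signs $\sigma_l$, for $l\in J$. All of them are independent. For a small $\mu>0$, modify the matrix in three stages.

\begin{enumerate}
\item Let $y\in\mathbb R^k$ be a unit null vector of its leading $(k-1)\times k$ block. In the vector formed by the first $k$ entries of row $k$, replace the component along $y$ by $\zeta$. Call the resulting matrix $\Gamma$ and its columns $\gamma_l$.
\item For $l\in J$, multiply the entries of column $l$ in the rows $T$ by $\sqrt{1-\mu^2}$, and add $\mu\sigma_l\theta_l$.
\item Let $w$ be the unit normal to the first $n-1$ columns that completes them to a positively oriented basis. Replace the component of the last column along $w$ by $\xi$.
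\end{enumerate}

Each stage preserves the Gaussian law, so we may take the result to be $G$. Then $Gv=\xi w$ for $v=(-G_{n,n-1}^+\gamma_n,\,1)$. Define $w^0$ and $v^0$ in the same way from $\Gamma_{n,n-1}$ and $\gamma_n$. They depend neither on the signs nor on $\xi$.

Let $\mu=n^{-C_1}$ and $t_0=n^{-C_2}$. We choose $C_1$ large compared with the exponents of the powers $P$, and then $C_2$ large compared with $C_1$. Condition on values of $\zeta$ and $\xi$ such that
$$t:=|\zeta|\le t_0,\qquad u/t\le t_0,\qquad 0<|\xi|\le t_0.$$
We say that a bound holds {\em typically} if its conditional probability can be made at least $1-\delta$, for any fixed $\delta>0$, by the choice of the constants and of $n_0$. This choice must be uniform in $k$, $\zeta$ and $\xi$.

Let $f$ be the vector supported on $\{1,\dots,k\}$ that has $f_k=1$ and is orthogonal to $\gamma_1,\dots,\gamma_{k-1}$. Put
$$a=K\Gamma_{n,k}\,y,\qquad g_l=f^TGe_l.$$
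In the exact LU factorization of $G$, column $k$ of the lower factor is $\Gamma_{n,k}y/\zeta$, and row $k$ of the upper factor is $f^TG$. Hence
\begin{equation}\label{eqrank}
(S_{k-1}-S_k)(i,l)=a_ig_l/\zeta .
\end{equation}

\begin{lemma}\label{letyp}
The following bounds hold typically.

(i) For all choices of the signs, (\ref{eqH}) holds, $\|v\|\le P$, and $\|w-w^0\|+\|v-v^0\|\le P\mu$.

(ii) $c\sqrt n\le\|f\|\le P$, $\|a\|\le C\sqrt n$, and the set $\mathcal I=\{i\in T:|a_i|\ge c\}$ has at least $n/2$ elements.

(iii) $|g_n|\le C\|f\|$. For any one fixed $l\in J$, $c\|f\|\le|g_l|\le C\|f\|$ and $|v^0_l|\ge c$.

(iv) $|w^TK^{-1}b|\ge c/\sqrt n$.
\end{lemma}

\begin{proof}
Under our conditioning, the rows of $\Gamma$ other than row $k$ form a Gaussian matrix. The columns after column $k$ are Gaussian and independent of the first $k$ columns. We use Fact \ref{fagauss} throughout.

(i) Typically $\|\Gamma\|_F$ and all $\|\theta_l\|$ are at most $P$. So are the norms of the inverses of $\Gamma^{(h)}$ for $h<k$, and of the block $\Gamma'$ with rows $1,\dots,k-1,k+1$ and columns $1,\dots,k$.

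For $h>k$, each row of $(\Gamma^{(h)})^{-1}$ with index above $k$ has norm distributed as $1/|N(0,1)|$. Typically all these norms are at most $P$. This bounds the last $h-k$ coordinates of the solution of any system with matrix $\Gamma^{(h)}$, and $\Gamma'$ then bounds the first $k$.

In a system with matrix $\Gamma^{(k)}$, the first $k-1$ equations bound the component of the solution orthogonal to $y$. The identity $\Gamma^{(k)}y=\zeta e_k$ bounds the remaining component. Thus $1/t\le\|(\Gamma^{(k)})^{-1}\|\le P/t$. Stage 2 leaves this block unchanged and moves the matrix by $O(P\mu)$, which gives (i).

(ii) The first $k$ entries of row $k$ form the vector $\zeta y^T+g^T\Gamma_{k-1,k}^+\Gamma_{k-1,k}$, where $g$ is an independent Gaussian vector. Hence the first $k-1$ entries of $f^T$ are $-g^T\Gamma_{k-1,k}^++O(Pt)$. Each column of $\Gamma_{k-1,k}^+$ has norm distributed as $1/\chi_2$. By Markov's inequality, typically half of these norms exceed $c$. So $\|f\|\ge c\sqrt n$, while $\|f\|\le P$ by (i). Given the first $k$ rows, each $a_i$ with $i>k$ is normal, with variance in $[c,1]$ and mean of modulus at most $t$. Markov's inequality gives the other two claims.

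(iii) The ratio $g_l/\|f\|$ is $N(0,1)$. The coordinate $v_l^0$ is the inner product of $\gamma_n$ with an independent vector whose norm is distributed as $1/\chi_2$. Finally, $Ge_n=\gamma_n+(\xi-w^T\gamma_n)w$, where $w^T\gamma_n$ is $N(0,1)$.

(iv) After deletion of row $k$, the first $k+1$ columns span a uniformly random subspace of $\mathbb R^{n-1}$. By the choice of $k$, the distance of $K^{-1}b$ from the span of $\gamma_1,\dots,\gamma_{k+1}$ is therefore typically at least $c$. Given these columns, $w^0$ is uniform on the unit sphere of their orthogonal complement. Now use (i).
\end{proof}

\subsection{The rounding errors do not cancel}

\begin{lemma}\label{lekey}
There is a random variable $Y$, defined without reference to $\xi$, such that typically $\omega=w^TK^{-1}Ev$ has the sign of $Y\neq0$ and satisfies $|\omega|\ge cnu/t$.
\end{lemma}

\begin{proof}
Put $\lambda=u\|f\|/t$. Typically $c\sqrt n\,u/t\le\lambda\le\mu$. Under stochastic rounding, fix all the coins. The first $k+1$ columns of $L$ and of $\Delta$ are functions of $\gamma_1,\dots,\gamma_{k+1}$. For $l>k+1$, column $l$ of $\Delta$ is a function of these vectors and of $Ge_l$. (Set $\Delta=0$ if one of the first $k+1$ pivots vanishes.)

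For $l\in J$, let $\Delta_l^\pm$ be the value of that column for $\sigma_l=\pm1$, and put $D_l=\Delta_l^+-\Delta_l^-$. In the first three steps we fix $l\in J$.

\medskip\noindent{\em Step 1. The size of the errors and their lattice structure.}
Assume the bounds of Lemma \ref{letyp}. The exact $k$th pivot has modulus at least $t/P$. By Lemma \ref{leone}, (\ref{eqloc}) and (\ref{eqrank}), for $i>k$ each of the numbers
$$\Pi_k(i,l),\qquad -\widehat S_k(i,l),\qquad -\Pi_{k+1}(i,l)$$
equals $(a_ig_l+O(Pt_0))/\zeta$. The same holds in column $n$. So (\ref{eqloc}) gives
\begin{equation}\label{eqsize}
\|\Delta_l^\pm\|\le C\sqrt n\,\lambda,\qquad\|\Delta e_n\|\le C\sqrt n\,\lambda .
\end{equation}

For $i\in\mathcal I$, the entry $\widehat S_{k+1}(i,l)$ is the computed difference of two floats of modulus at least $c\lambda/u$. By Fact \ref{falat} it lies in $\lambda'\mathbb Z$, where $\lambda'$ is the largest power of 2 not exceeding $c\lambda$.

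By (\ref{eqE}),
$$\Delta=\widehat S_{k+1}-\widehat S_{k-1}+\Pi_k+\Pi_{k+1}.$$
Switching $\sigma_l$ from $-1$ to $1$ changes column $l$ of $S_{k-1}$ by $2\mu K\theta_l$, a vector supported on $T$. Hence it changes $U(k,l)$ by $O(Pu)$ and $U(k+1,l)$ by $O(Pu/t)$. On the coordinates in $\mathcal I$ we obtain
\begin{equation}\label{eqmod}
D_l\equiv-2\mu K\theta_l+p+O(Pu)\pmod{\lambda'},
\end{equation}
where $p$ lies in the plane spanned by $Le_k$ and $Le_{k+1}$, and $\|p\|\le P\lambda$.

\medskip\noindent{\em Step 2. A volume estimate.}
Let $V$ be the span of $K\gamma_1,\dots,K\gamma_{k+1},K\gamma_l$. Its dimension is at most $n/3$. We claim that typically
\begin{equation}\label{eqdist}
\dist(D_l,V)\ge c_1\sqrt n\,\lambda
\end{equation}
for a small constant $c_1$.

Take nets of mesh $c_1\sqrt n\lambda$ in the ball of radius $C\sqrt n\lambda$ of $V$ and in the ball of radius $P\lambda$ of the plane. There are at most $(C/c_1)^{n/3}(P/c_1)^2$ pairs of net points. The nets, $\mathcal I$ and $\lambda'$ do not depend on $\theta_l$. If (\ref{eqsize}) and (\ref{eqmod}) hold and (\ref{eqdist}) fails, then $2\mu(K\theta_l)_{\mathcal I}$ lies, modulo $\lambda'$, in a ball of radius $4c_1\sqrt n\lambda$ determined by one such pair.

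This normal vector has covariance at least $c\mu^2I$. So it is the sum of a vector with independent $N(0,c\mu^2)$ coordinates and an independent vector. As $\mu\ge\lambda$, its density modulo $\lambda'$ is at most $(C/\lambda)^{|\mathcal I|}$. Each ball has volume at most $(Cc_1\lambda)^{|\mathcal I|}$, since $|\mathcal I|\ge n/2$. The total probability is at most
$$(C/c_1)^{n/3}(P/c_1)^2(Cc_1)^{n/2}.$$
For $n\ge24$ this tends to zero with $c_1$, uniformly in $n$. The claim follows.

\medskip\noindent{\em Step 3. Projection on the normal.}
Given $\gamma_1,\dots,\gamma_{k+1},\gamma_l$ and $\theta_l$, the vector $D_l$ is fixed, while $w^0$ is uniform on the unit sphere of $(K^{-1}V)^\perp$. By (\ref{eqdist}), Fact \ref{fagauss}(ii) and Lemma \ref{letyp}(iii), typically
\begin{equation}\label{eqcoef}
|v_l^0\,(w^0)^TK^{-1}D_l|\ge c\lambda .
\end{equation}

\medskip\noindent{\em Step 4. Summation over the columns.}
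By Markov's inequality, typically (\ref{eqcoef}) holds for at least half of the indices $l\in J$. Define
$$Y=\sum_{l<n}v_l^0\,(w^0)^TK^{-1}\Delta e_l=Y_0+\frac12\sum_{l\in J}\sigma_l\,v_l^0\,(w^0)^TK^{-1}D_l.$$
Neither $Y_0$ nor the coefficients depend on the signs or on $\xi$. By Fact \ref{falo}, typically $|Y|\ge c\sqrt n\,\lambda$.

\medskip\noindent{\em Step 5. The last column.}
Given $\gamma_1,\dots,\gamma_{k+1}$, the law of $(G,w)$ is invariant under the rotations of $\mathbb R^n$ that fix these vectors. Condition also on $Ge_n$, which determines $\Delta e_n$. The component of $w$ orthogonal to these $k+2$ vectors has a uniformly random direction. The other component has norm $|\xi|/\dist(Ge_n,\operatorname{span}(\gamma_1,\dots,\gamma_{k+1}))$, which is typically at most $t_0$. By (\ref{eqsize}), typically $|w^TK^{-1}\Delta e_n|\le C\lambda$.

Lemmas \ref{leone} and \ref{letyp}(i) now give
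$$\omega=Y+w^TK^{-1}\Delta e_n+O(P\mu u/t+Pu)=Y+O(\lambda).$$
For $n\ge n_0$ the last term has modulus at most $|Y|/2$. Finally, $\sqrt n\lambda\ge cnu/t$.
\end{proof}

\subsection{The lower bound}

\begin{theorem}\label{thlow}
Let $n\ge n_0$ and $n^Cu\le\rho\le1$. For every input of Algorithm \ref{alg}, with probability at least
$$c\,n^2\,\frac u\rho\,\log\frac\rho u$$
we have $\eta_s\ge c\rho^s/\sqrt n$ for all $s$ such that $\rho^s\ge n^Cu$.
\end{theorem}

\begin{proof}
Choose the constants so that Lemma \ref{letyp}(i), (iv) and Lemma \ref{lekey} hold together with conditional probability at least $0.9$. Put $x=c_2nu/\rho$ for a small constant $c_2$, and consider the region
\begin{equation}\label{eqreg}
|\zeta|\le t_0,\qquad|\xi|\le t_0,\qquad x/2\le|\zeta\xi|\le x.
\end{equation}
In this region $u/t\le\rho|\xi|\le c_2nu/t$ for $n\ge n_0$. Thus $u/t\le t_0$, and Lemma \ref{lekey} gives the middle condition of (\ref{eqslow}).

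The variable $Y$ does not depend on $\xi$. Averaging over the two signs of $\xi$, we find that all the hypotheses of Theorem \ref{thslow} hold with conditional probability at least $0.4$. Then either a pivot vanishes or $\|r_s\|\ge c\rho^s/\sqrt n$. In the latter case the claimed bound follows from $\eta_s\ge c\|r_s\|/(1+\|r_s\|)$.

The region (\ref{eqreg}) has Gaussian measure at least
$$c\int_{x/t_0}^{t_0}\frac xt\,dt=cx\log\frac{t_0^2}x\ge c\,\frac{nu}\rho\log\frac\rho u,$$
provided that $\rho/u\ge n^C$ for a large $C$. On the event constructed for a given $k$, the block $G^{(k)}$ is the only leading block of order below $n$ whose inverse has norm at least $1/t_0$. So the events for distinct $k$ are disjoint. There are at least $cn$ admissible values of $k$.
\end{proof}

\begin{corollary}\label{comain}
Let $n\ge n_0$, and let $C$ be sufficiently large.

(i) Bounds (\ref{eqmain}) hold for $s\ge1$ and $n^Cu\le\tau\le n^{-C}$.

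(ii) For fixed $n$ and $j\ge1$, the probability that $\eta_{j+1}>n^Cu$ has order $u^{j/(j+1)}\log(1/u)$ as $u\to0$, uniformly in the input.

(iii) If $u\le n^{-C}$, then with probability at least $cn^2u\log(1/u)$ we have $\eta_s\ge c/\sqrt n$ for all $s$.
\end{corollary}

\begin{proof}
For (i), take $\rho=\tau^{1/s}/2$ in Theorem \ref{thup} and $\rho=(2\sqrt n\,\tau/c)^{1/s}$ in Theorem \ref{thlow}. Part (ii) is the case $\tau=n^Cu$. For (iii), take $\rho=1$ in Theorem \ref{thlow}.
\end{proof}

\section{Other random multipliers}\label{sany}

Now let $F$ be a random matrix of floats with $\kappa(F)\le\kappa$. Its distribution is arbitrary but may not depend on the input. Apply GENP to $\fl(FA)$, obtain $d_s$ from the right-hand side $\fl(F\fl(b-Ax_s))$, and set $x_{s+1}=\fl(x_s+d_s)$.

\begin{theorem}\label{thany}
Let $n\ge n_0$, $n^Cu\le\rho\le1$ and $b\ne0$. There is a matrix $A$ of floats with $\kappa(A)\le n^C$ such that, with probability at least $cn^2u/\rho$, we have $\eta_s\ge n^{-C}\rho^s$ whenever $\rho^s\ge n^Cu$.
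\end{theorem}

\begin{proof}
Fix $F$ and exchange the roles of the input and the multiplier. That is, let $A=\fl(G_0)$, $B=FG_0$ and $r_s=F(b-Ax_s)$, after scaling so that $\|F\|,\|Fb\|\in[1/2,1]$. The factorization is exactly the one studied in Section \ref{slow}.

Restrict the region (\ref{eqreg}) to $|\xi|\ge t_0/2$. The events in the proof of Theorem \ref{thlow} then have total probability at least $cn^2u/\rho$. On them $\|G^{-1}\|\le P/|\xi|$, so that $\kappa(A)\le n^C$ and (\ref{eqres}) holds with $\phi=n^Cu$. Theorem \ref{thslow} allows this value of $\phi$. Since $\|x_s\|\le n^C(1+\|r_s\|)$, it gives $\eta_s\ge n^{-C}\rho^s$ in the stated range, after we increase $C$. Average over $F$ and fix $A$ by Fubini's theorem.
\end{proof}

In particular, for fixed $n\ge n_0$ and any fixed multiple of $u$ as the tolerance, the worst-case failure probability after $j\ge1$ steps is at least of order $u^{j/(j+1)}$.

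\section{The dependence on the dimension under stochastic rounding}\label{ssr}

We return to Algorithm \ref{alg}. Let $\varrho$ be the spectral radius of $I-B(LU)^{-1}$, with $\varrho=\infty$ if a pivot vanishes. This is the convergence factor of refinement carried out exactly with the computed factors.

\begin{theorem}\label{thsr}
Let $n\ge n_0$ and $n^Cu\le\rho\le n^{-C}$. Under stochastic rounding,
$$c\,n^2\,\frac u\rho\log\frac\rho u\ \le\ \Pr\{\varrho\ge\rho\}\ \le\ C\,n^2(\log n)^2\,\frac u\rho\log\frac\rho u .$$
The lower bound holds for every rounding rule of Section \ref{sdef}.
\end{theorem}

\begin{proof}
For the lower bound, apply Theorem \ref{thslow} with $\phi=0$ to the sequence $r_s=(I-B(LU)^{-1})^sb$, on the events constructed for Theorem \ref{thlow}.

For the upper bound, discard the event $\nu>n^{-C_3}$, where $\nu$ is defined in Theorem \ref{thfast} and $C_3$ is large. By Lemma \ref{letail} its probability is at most $Pu\log(1/u)$. This is below the claimed bound when $\rho\le n^{-C}$.

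Let $B=W\Sigma V^T$ be an SVD. The matrix $N=\Sigma^{-1/2}W^TEV\Sigma^{-1/2}$ is similar to $B^{-1}E$. So $\varrho\ge\rho$ implies $\|N\|_F\ge\rho/2$.

Given $G$, the matrix $E$ is a sum of martingale differences, one for each rounding. Rounding an entry of $G_0$ contributes a multiple of $Ae_ie_l^T$, and every other rounding contributes a multiple of $e_ie_l^T$. For each pair $(i,l)$, forming $\widehat S_0$ involves $O(n)$ coefficients of size $O(u\|G\|)$. By (\ref{eqloc}) and Theorem \ref{thfast}, step $h$ involves $O(1)$ coefficients of size
$$O\big(u(\|S_{h-1}\|_{\max}+\|S_h\|_{\max}+\nu\beta m_n)\big).$$
Summing the variances over all $i$ and $l$ gives
\begin{equation}\label{eqvar}
\mathbb E(\|N\|_F^2\mid G)\le Cu^2X^2Z^2,
\end{equation}
where
$$X=\|G\|\tr\big((G^TG)^{-1/2}\big),\qquad Z^2=n+(n^{1-C_3}m_n)^2+\sum_{h=1}^{n-1}\frac{\|S_h\|_{\max}^2}{\|G\|^2}.$$

We first show that $X$ has tail $Cn\log n$. Let $s_d$ be the $d$th smallest singular value of $G$. For $d\ge3$, delete $\lceil(d+1)/2\rceil$ columns of $G$. Interlacing and Fact \ref{fagauss}(i) give $\mathbb E s_d^{-2}\le Cn/d^2$. By the Cauchy--Schwarz inequality, $\sum_{d\ge3}\|G\|/s_d$ has mean at most $Cn\log n$. The two remaining terms are covered by Fact \ref{fagauss}(iii).

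Next write $G=QR$, where $Q$ is a Haar matrix independent of $R$. Condition on $R$, which determines $X$. Let a prime denote the trailing block of order $m=n-h$. Then $S_h'=K'MR'$ for $M=(Q')^{-T}$. The law of $M$ is invariant under orthogonal transformations on either side, and $\|Me_1\|$ has tail $C\sqrt n$ \cite[proof of Lemma 2.1]{U26}. By Fact \ref{fagauss}(ii), $\|M\|_F$ has tail $C\sqrt{mn}$. Two applications of the same fact, one on each side of $M$, give
$$\mathbb E\big(\|S_h\|_{\max}^2\ \big|\ R,\|M\|_F\big)\le C\Big(\frac{\log n}m\Big)^2\|M\|_F^2\|G\|^2.$$

The function $\min\{1,\cdot\}$ is concave and subadditive on $[0,\infty)$. Also, up to a constant factor $m_n$ depends only on $Q$, and it has tail $P$. So for large $C_3$, Fact \ref{fatail}(i) yields
$$\Pr\{Z>x\mid R\}\le\frac Cx\Big(\sqrt n+\log n\sum_{m<n}\sqrt{n/m}\Big)\le\frac{Cn\log n}x.$$
By Fact \ref{fatail}(ii), $\Pr\{XZ>x\}\le Cn^2(\log n)^2(1+\log^+x)/x$. By (\ref{eqvar}), the remaining probability is at most $\mathbb E\min\{1,C(uXZ/\rho)^2\}$. Integrating the tail bound completes the proof.
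\end{proof}

\section{Conclusions}\label{scon}

For a well-conditioned input and high enough precision, one step of refinement does make GENP with a Gaussian multiplier normwise backward stable with probability close to 1. In each large fixed dimension, however, the failure probability has order $\sqrt u\log(1/u)$, and no number of steps brings it below order $u\log(1/u)$.

Three questions remain open. We have not matched the power of $n$ under rounding to nearest. Our lower bounds assume the unblocked order of operations of Algorithm \ref{alg}. They also require $u\le n^{-C}$, so we have not proved that refinement fails with constant probability once $n$ reaches order $u^{-1/2}$, although Corollary \ref{comain}(iii) suggests this.

\appendix
\section{Standard probabilistic estimates}

\begin{fact}\label{fatail}
(i) If $X$ has tail $a$, then $\mathbb E\min\{1,X^2/x^2\}\le2a/x$.

(ii) If $X$ has tail $a\ge1$ and, conditionally on $X$, $Z$ has tail $a'\ge1$, then $\Pr\{XZ>x\}\le aa'(1+\log^+x)/x$.
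\end{fact}

Both parts follow by integrating the tail of $X$. In (ii), start from the bound $\mathbb E\min\{1,a'X/x\}$.

\begin{fact}\label{fagauss}
(i) For an $m\times(m-d)$ matrix $M$ of full column rank, the norm of row $l$ of $M^+$ is the reciprocal of the distance from column $l$ to the span of the other columns. If that column is Gaussian and independent of the others, the distance has the $\chi_{d+1}$ distribution. In particular $\mathbb E\|M^+\|_F^2=(m-d)/(d-1)$ for Gaussian $M$ and $d\ge2$.

(ii) Let $g$ be a Gaussian vector in $\mathbb R^m$, or be uniform on the sphere of radius $\sqrt m$. For a fixed $M\ne0$ we have $\mathbb E\|Mg\|^2=\|M\|_F^2$ and $\Pr\{\|Mg\|\le\delta\|M\|_F\}\le C\delta$. For any $N\ge2$ such vectors, independent or not, $\mathbb E\max_i\|Mg_i\|^2\le C\|M\|_F^2\log N$.

(iii) The condition number of a Gaussian $n\times n$ matrix has tail $Cn$ \cite{CD}.
\end{fact}

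\begin{fact}\label{falo} (Erd\H os \cite{E45}.)
If at least $N$ of the real numbers $a_l$ have modulus at least $a>0$, then the sum $\sum_l\sigma_la_l$ with independent uniform signs lies in any given open interval of length $2a$ with probability at most $1/\sqrt N$.
\end{fact}

\end{document}
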